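# Optimal Competitive Ratios for End-to-End Taylor Bounds in Neural Network Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth neural networks can be verified by combining Taylor polynomials with Lipschitz bounds on their remainders. HiTaB, due to Entesari and Fazlyab, carries this approach to second order. We determine how far it can be improved by any method that uses the same information. Our benchmark, for each network, is the smallest set of points whose Taylor data bound the maximum to within $\varepsilon$. On an $n$-dimensional box, $n\ge2$, HiTaB exceeds this benchmark by a worst-case factor of $\Theta(\varepsilon^{-(n-1)/6})$, and two tanh neurons suffice to attain that factor. A verifier built from the same pointwise majorizer loses only $O(\log\log(1/\varepsilon))$, which is optimal. We then find the optimal factor at every higher order. It depends on parity: it remains $\Theta(\log\log(1/\varepsilon))$ at order three and at all even orders, and is $\Theta(\log(1/\varepsilon))$ at orders $5,7,9,\dots$

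## 1 Introduction

Safety guarantees for learning-enabled systems often reduce to bounding a scalar network output $f$ over a box $\mathcal X$ of inputs, that is, to bounding

$$f^*=\max_{x\in\mathcal X}f(x).$$

For smooth networks, Entesari and Fazlyab (2026) organize such bounds into a hierarchy. Level $k$ uses the derivatives of $f$ up to order $k$ at chosen points, together with a Lipschitz constant for the $k$th derivative. Their method, HiTaB, combines levels $0$, $1$ and $2$ with branch-and-bound (BaB). In their experiments, the second level substantially reduces the number of branches.

This leaves open how many of the remaining evaluations are necessary. A worst-case count says little about a particular network, since a constant function already requires a full grid of evaluations. We therefore compare a verifier, on each instance, with a competitor that knows $f$ in advance and only has to exhibit Taylor data proving the bound. The largest quotient of the two costs is the verifier's *competitive ratio*.

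**Contributions.**

- **The exact room for improvement in HiTaB.** Its competitive ratio is $\Theta(\varepsilon^{-(n-1)/6})$. The lower bound holds for every bisection rule, even with exact local Lipschitz constants (Theorem 1).
- **An optimal second-order verifier.** Repeatedly evaluating $f$ where the minimum of the second-order majorizers is largest gives ratio $O(\log\log(1/\varepsilon))$. No verifier, even a randomized one, has a ratio of smaller order.
- **The optimal ratio at all higher levels.** For $k\ge2$, it is $\Theta(\log(1/\varepsilon))$ when $n\ge2$ and $k\ge5$ is odd, and $\Theta(\log\log(1/\varepsilon))$ in every other case (Theorem 2).

### 1.1 Related Work

**Taylor Bounds in Branch-and-Bound.** HiTaB extends the zeroth-order verifier of Entesari et al. (2023) and the first-order verifier of Sharifi and Fazlyab (2024). Wei et al. (2026) use third-derivative bounds to verify Lyapunov functions and give a worst-case running time. In global optimization, cubic bounds appear in Fowkes et al. (2013) and Kumar and Bajaj (2026). The accumulation of boxes near an optimum under bounds of insufficient accuracy is known as the cluster problem (Du and Kearfott, 1994; Wechsung et al., 2014). Theorem 1 measures this effect against the best possible use of the same data.

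**Instance-Optimal Certification.** Maximizing an envelope of majorizers is the method of Piyavskii (1972) and Shubert (1972), extended to gradients by Breiman and Cutler (1993). For univariate Lipschitz functions, its cost is within a constant of the best possible (Danilin, 1971; Hansen et al., 1991). Bachoc et al. (2021) and Zhao (2026) characterize instance-wise costs for multivariate Lipschitz functions. Our slack assumption and the bump argument of Lemma 3(a) come from this line of work.

Under higher smoothness, Wang et al. (2018) obtain local minimax rates for noisy optimization without certificates. Arjevani et al. (2019) prove a doubly logarithmic lower bound for second-order convex optimization in high dimension. We know of no published determination of the competitive ratio at any order $k\ge2$, or of its dependence on parity.

## 2 Background and Problem Statement

Let $\mathcal X=[0,1]^n$, fix $k\ge2$, and put $p=k+1$. Norms are Euclidean or the induced operator norms, and $B(x,r)$ is a closed ball. Let $\mathcal F$ be the class of $C^k$ functions on $\mathcal X$ whose $j$th derivative is $L_j$-Lipschitz for $j=0,\dots,k$. The constants are positive, and those with $j<k$ may be infinite. After rescaling $f$ and $\varepsilon$, we take $L_k=1$.

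A *query* at $y\in\mathcal X$ returns the degree-$k$ Taylor polynomial $T_y$ of $f$ at $y$. It provides the majorizer

$$M_y(x)=T_y(x)+\frac{\|x-y\|^p}{p!},\qquad f(x)\le M_y(x)\le f(x)+\frac{2\|x-y\|^p}{p!}.\tag{1}$$

For $k=2$, this is the pointwise bound underlying HiTaB.

A *verifier* makes adaptive queries and, for every $f\in\mathcal F$, returns a number in $[f^*,f^*+\varepsilon]$. A randomized verifier must always be correct, and we count its expected number of queries.

A finite set $S\subset\mathcal X$ *certifies* $f$ if every $h\in\mathcal F$ with the same Taylor polynomials on $S$ satisfies $\max h\le f^*+\varepsilon$. Let $\mathrm{OPT}(f,\varepsilon)$ be the least size of such a set. The queries of any verifier form a certifying set, because the verifier returns the same number for $h$ as for $f$.

Computed Lipschitz constants are rarely exact. We fix any $\theta\in(0,1)$ and measure performance on $\theta\mathcal F$, the functions with constants at most $\theta L_j$. The competitive ratio of a verifier is

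$$\sup_{f\in\theta\mathcal F}\frac{\text{number of queries on }f}{\mathrm{OPT}(f,\varepsilon)}.$$

Both the verifier and the benchmark must be sound on the whole class $\mathcal F$.

Throughout, $\varepsilon$ is sufficiently small. The positive constants $c,C$, and those implicit in $O$, $\Omega$, $\Theta$ and $\asymp$, depend only on $n,k,\theta$ and the $L_j$. We write

$$\tau=\varepsilon^{1/p},\qquad G=f^*+\varepsilon-f,\qquad P_s=f^*+\varepsilon-T_s.$$

For $f\in\theta\mathcal F$, Taylor's theorem gives

$$|G(x)-P_s(x)|\le\theta\|x-s\|^p/p!.\tag{2}$$

By (1), a sufficient condition for $S$ to certify $f$ is

$$\operatorname{dist}(x,S)^p\le G(x)\quad\text{for all }x\in\mathcal X.\tag{3}$$

## 3 Limits of the Hierarchy of Taylor Bounds

### 3.1 Split-and-Bound Verification

Let $k=2$. For a box with center $x_c$ and diagonal matrix of half-widths $D$, HiTaB takes the smallest of

$$\begin{aligned}
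\bar f_0&=f(x_c)+L_0\|D\|_F,\\
\bar f_1&=f(x_c)+\|D\nabla f(x_c)\|_1+\tfrac12L_1\|D\|_F^2,\\
\bar f_2^{\rm sb}&=f(x_c)+\|D\nabla f(x_c)\|_1+\tfrac n2\big(\lambda_{\max}(D\nabla^2f(x_c)D)\big)_++\tfrac16\|D\|_F^3.
\end{aligned}$$

We pair these bounds with a standard BaB rule. Select the box with the largest bound, and query a vertex $v$ that maximizes the tangent plane at its center. Return the bound if it exceeds $f(v)$ by at most $\varepsilon$. Otherwise bisect a longest edge.

**Theorem 1.** *Let $n\ge2$ and $L_1<\infty$.*

*(a) HiTaB makes $O(\varepsilon^{-(n-1)/6})\cdot\mathrm{OPT}(f,\varepsilon)$ queries on every $f\in\theta\mathcal F$.*

*(b) For a small constant $\mu>0$ and $\beta\in[\frac12,1]$, the network*

$$f_\beta(x)=\mu\tanh(1+z/n)+\mu\tanh(1-z/n),\qquad z=x_1+\dots+x_n-\beta,$$

*belongs to $\theta\mathcal F$ and has $\mathrm{OPT}=O(\varepsilon^{-(n-1)/3})$. For each $\varepsilon$ and at least half of the biases $\beta$, BaB needs $\Omega(\varepsilon^{-(n-1)/2})$ boxes on $f_\beta$. This holds for every rule that bisects edges at their midpoints, and every box bound that is at least $f(x_c)+\|D\nabla f(x_c)\|_1$.*

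The proof is in Appendix A.1. Part (b) covers all three bounds above, and any higher-order bound that maximizes the Taylor terms separately. In dimension six, that of the quadrotor benchmark used for HiTaB, it compares $\varepsilon^{-5/2}$ boxes with $\varepsilon^{-5/3}$ points.

### 3.2 Second- and Higher-Order Information

The next theorem is our main result.

**Theorem 2.** *For every $n\ge1$ and $k\ge2$, the optimal competitive ratio is*

$$\begin{cases}\Theta(\log(1/\varepsilon))&\text{if }n\ge2\text{ and }k\ge5\text{ is odd},\\ \Theta(\log\log(1/\varepsilon))&\text{otherwise.}\end{cases}$$

*A deterministic verifier attains the upper bounds. The lower bounds also hold for randomized verifiers.*

Section 5 gives the verifier, and Appendix A.2 proves the lower bounds. The logarithmic lower bound comes from the polynomials

$$(x_1-\zeta)^p+(J-x_1^{p-4})(x_2-x_1^2)^2,\qquad p\ge6\text{ even}.\tag{4}$$

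The terms $x_1^p$ cancel, so (4) has degree $k$ and equals its own Taylor model. Along the parabola $x_2=x_1^2$, however, it grows like the remainder term of (1). For a large negative multiple of (4), one query at the maximizer certifies a whole neighborhood. Yet small perturbations can move that maximizer so that each query reveals only a constant number of bits of its location.

**Remark (networks).** One-hidden-layer tanh networks form a dense subspace of $C^p(\mathcal X)$ (Hornik, 1991). They are therefore dense among functions with prescribed Taylor polynomials on a finite set. Against a deterministic verifier, our hard instances can thus be replaced by tanh networks. It suffices to construct the instance with a smaller $\theta$ and match its Taylor data at the verifier's queries and on the certifying set of Appendix A.2.

## 4 Structure of Certifying Sets

To prove the upper bounds, we first describe $f$ in regions that a certifying set leaves empty. The proofs for this section are in Appendices A.3–A.6.

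**Lemma 3.** *There are constants $\gamma\in(0,1]$ and $b_0\in(0,\frac12]$ such that the following hold whenever $S$ certifies $f\in\theta\mathcal F$.*

*(a) $G(x)\ge c\operatorname{dist}(x,S)^p$ for all $x\in\mathcal X$.*

*(b) Let $s\in S$ and $0<a<b\le b_0$, and suppose no point of $S$ has distance from $s$ in $(a,b)$. Then every $x\in\mathcal X$ with $t=\|x-s\|\in[a,b]$ satisfies*

$$M_s(x)\le f^*+\varepsilon+C\big((a/t)^\gamma+(t/b)^\gamma\big)t^p.$$

**Remark (a simple modification of HiTaB).** For $k=2$, use the box bound $\max T_{x_c}+\|D\|_F^3/6$, and let $v$ be the maximizer of $T_{x_c}$ on the box. It can be found by enumerating the $3^n$ faces. A bisected box then has $\varepsilon\le G(v)\le C\|D\|_F^3$. By Lemma 3(a), each generation has $O(\mathrm{OPT})$ such boxes, so the ratio drops to $O(\log(1/\varepsilon))$.

To beat the logarithm, a verifier must cross an empty annulus without spending a query at every scale. The obstacle is a polynomial $P_s$ whose minimum at distance $t$ from $s$ grows like $t^p$, as in (4). In low degree this cannot happen, even near the boundary of $\mathcal X$. Call an interval *short* if the ratio of its endpoints is at most a constant.

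**Lemma 4.** *Suppose $k\le3$ or $n=1$. Let $P$ have degree at most $k$, let $s\in\mathcal X$, and suppose that*

$$m(t)=\min\{P(x):x\in\mathcal X,\ \|x-s\|=t\}$$

*is positive on $[a,b]\subset(0,\frac12]$. Then $[a,b]$ splits into $O(1)$ intervals, each of which is short or satisfies $m(t)\asymp At^\alpha$ for some $A>0$ and $\alpha\le k$. The constants are uniform in $P,s,a,b$.*

For even $k\ge4$, we instead show that the verifier can recover the center $s$ from the Taylor data. Fix large constants $K\ge2$ and $W$. For a polynomial $Q$ of degree at most $k$, a center $o\in\mathcal X$ and a scale $\rho>0$, consider two conditions.

- **(H) Homogeneity.** For every $y\in\mathcal X\cap B(o,W\rho)$ with $Q(y)\le W\rho^p$, and every $\lambda\in[0,3]$, there is $y'\in\mathcal X$ with
$$\|y'-o-\lambda(y-o)\|\le\eta\rho,\qquad Q(y')\le\lambda^pQ(y)_++\eta\rho^p.$$
- **(C) Coercivity.** $Q(y)\ge\|y-o\|^p/(2\,p!)-\eta\rho^p$ on $\mathcal X\cap B(o,W\rho)$.

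The *defect* of $(Q,o)$ at scale $\rho$ is the infimum of those $\eta\in(0,1]$ for which both hold, or $1$ if there are none. The *homogeneity defect* is defined using (H) alone.

**Lemma 5.** *There is a constant $\gamma_1>0$ such that, for every $(Q,o)$, every compact interval of scales splits into $O(1)$ pieces with the following property. On a piece with endpoints $a\le b$, the homogeneity defect at scale $\rho$ is at most $C\min(\rho/a,b/\rho)^{-\gamma_1}$.*

Call $(Q,o)$ *admissible for $(x,\rho)$* if

$$\|o-x\|\le K\rho,\quad Q(x)\le(K\rho)^p,\quad\|\nabla^j(Q+T_x)(x)\|\le(K\rho)^{p-j}\ \ (1\le j\le k).$$

For example, $(f(x)-T_x,x)$ is always admissible. The next lemma is where parity enters.

**Lemma 6 (rigidity).** *Let $k$ be even and let $W$ be large enough in terms of $n,k,K$. If $(Q,o)$ and $(Q',o')$ are admissible for $(x,\rho)$ and have defects at most $\eta$ at scale $\rho$, then $\|o-o'\|\le C\eta^{1/p}\rho$.*

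## 5 Integration of Components: An Optimal Verifier

Algorithm 1 maximizes the envelope of the majorizers (1). We call a maximizer at which it does not stop a *probe*. At even orders $k\ge4$, it also estimates a center using Lemma 6 and queries a constant number of points around it. The constant $K$ is fixed in Appendix A.7, and $\kappa=(1-\theta)2^{-k-2}$.

**Algorithm 1: Taylor Envelope with Recentering.** Query any point of $\mathcal X$, then repeat:

1. Let $U=\min_yM_y$ over the queried points $y$. Choose $x\in\arg\max_{\mathcal X}U$, let $\rho(x)$ be its distance to the queried points, and query $x$.
2. If $U(x)-f(x)\le\varepsilon$, return $U(x)$.
3. If $n\ge2$ and $k\ge4$ is even, do the following.
   - Say that an earlier probe $x'$ *blocks* $\sigma$ if $\sigma(x')=\sigma$, $\ |\log_2(\rho(x')/\rho(x))|\le\sigma$, and $\|x-x'\|\le K(\rho(x)+\rho(x'))$.
   - Let $\sigma(x)$ be the largest unblocked power of two in $[2,\log_2(1/\varepsilon)]$, or $1$ if there is none. Put $r=4^{-\sigma(x)}\rho(x)$.
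   - Choose a pair $(Q,o)$, admissible for $(x,\rho(x))$, whose defect is within $\varepsilon$ of the infimum.
   - Query $o$ and a $\kappa r$-net of $\mathcal X\cap B(o,2r)$ of size $O(1)$.

**Proposition 7.** *Algorithm 1 is a verifier, and it attains the upper bounds of Theorem 2.*

The proof is in Appendix A.7. For $k=2$, the level used by HiTaB, only Steps 1 and 2 are run and $\theta$ need not be known.

## 6 Conclusion

Using the same information, one can save a factor of order $\varepsilon^{-(n-1)/6}$ over HiTaB, up to a doubly logarithmic term, and never more. The best competitive ratio at second order is $\Theta(\log\log(1/\varepsilon))$. It stays the same at order three and at all even orders, but becomes logarithmic at odd orders from five on when $n\ge2$.

**Limitations and Future Work.** We count evaluations in fixed dimension. Our constants deteriorate with $n$ and as $\theta\to1$, and the internal optimizations of Algorithm 1 can be expensive. The model does not cover verifiers that inspect the weights again on each box, although Theorem 1(b) does allow local constants. The hard instances for Theorem 2 have bounded $\mathrm{OPT}$, and the optimal ratio as a joint function of $\varepsilon$ and $\mathrm{OPT}$ remains open.

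## References

- A. A. Ahmadi and J. Zhang. Complexity aspects of local minima and related notions. *Adv. Math.*, 2022.
- Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, 2019.
- F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.
- J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- L. Breiman and A. Cutler. A deterministic algorithm for global optimization. *Math. Program.*, 1993.
- Yu. M. Danilin. Estimation of the efficiency of an absolute-minimum-finding algorithm. *USSR Comput. Math. Math. Phys.*, 1971.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. *J. Global Optim.*, 1994.
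- T. Entesari and M. Fazlyab. Hierarchical end-to-end Taylor bounds for complete neural network verification. arXiv:2605.10621, 2026.
- T. Entesari, S. Sharifi, and M. Fazlyab. ReachLipBnB: A branch-and-bound method for reachability analysis of neural autonomous systems using Lipschitz bounds. *ICRA*, 2023.
- J. M. Fowkes, N. I. M. Gould, and C. L. Farmer. A branch and bound algorithm for the global optimization of Hessian Lipschitz continuous functions. *J. Global Optim.*, 2013.
- P. Hansen, B. Jaumard, and S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. *Math. Oper. Res.*, 1991.
- S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 2006.
- K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.
- K. Kumar and I. Bajaj. A cubic underestimator for deterministic global optimization. arXiv:2610.33836, 2026.
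- S. A. Piyavskii. An algorithm for finding the absolute extremum of a function. *USSR Comput. Math. Math. Phys.*, 1972.
- S. Sharifi and M. Fazlyab. Provable bounds on the Hessian of neural networks: Derivative-preserving reachability analysis. arXiv:2406.04476, 2024.
- B. O. Shubert. A sequential method seeking the global maximum of a function. *SIAM J. Numer. Anal.*, 1972.
- Y. Wang, S. Balakrishnan, and A. Singh. Optimization of smooth functions with noisy observations: Local minimax rates. arXiv:1803.08586, 2018.
- A. Wechsung, S. D. Schaber, and P. I. Barton. The cluster problem revisited. *J. Global Optim.*, 2014.
- S. Wei, P. Krishnamurthy, and F. Khorrami. Learning robust control Lyapunov functions through Lipschitz neural networks. arXiv:2607.03713, 2026.
- R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*, 1993.
- R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

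## Appendix A. Proofs

Fix a smooth function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $B(0,\frac12)$ and is supported in the open unit ball. We use three standard facts about semialgebraic sets (Bochnak et al., 1998; van den Dries, 1998).

- **(S1)** Sets and functions defined by first-order formulas over the real field are semialgebraic.
- **(S2)** In a semialgebraic family of subsets of $\mathbb R$, each member is a union of a bounded number of intervals, points included. In a semialgebraic family of univariate functions, each member has a bounded number of monotone pieces.
- **(S3)** A semialgebraic function that tends to $0$ as $\Lambda\to\infty$ is $O(\Lambda^{-\gamma_1})$ for some $\gamma_1>0$.

### A.1 Proof of Theorem 1

**(a)** Let $S$ be a smallest certifying set. Consider a bisected box with vertex $v$ and $h=\|D\|_F$. Its bound is at least $f^*$ and exceeds $f(v)+\varepsilon$. Hence

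$$\varepsilon\le G(v)\le2(\bar f_2^{\rm sb}-f(v))\le C\big(\|\nabla^2f(x_c)\|h^2+h^3\big).$$

In particular, $h\ge c\sqrt\varepsilon$. Let $s\in S$ be nearest to $v$, and put $d=\|v-s\|$ and $H=\|\nabla^2f(s)\|\le L_1$. Lemma 3(a) gives

$$cd^3\le G(v)\le C(H+d+h)h^2.$$

If $H\le\max(d,h)$, then $d\le Ch$. This accounts for $O(1)$ boxes per generation and per point $s$.

Otherwise $d\le R:=C(Hh^2)^{1/3}$, where $R\ge h$, and $|P_s(v)|\le CHh^2$ by (2). Let $e$ be a unit eigenvector of $\nabla^2f(s)$ with eigenvalue $\pm H$. If $|\partial_eP_s(v)|\ge C'Hh$ for a large constant $C'$, then $P_s$ changes sign between $v-he$ and $v+he$. If not, $\partial_eP_s$ vanishes within distance $C'h$ of $v$. In both cases the box lies within $O(h)$ of the zero set of the nonzero cubic $P_s\,\partial_eP_s$.

By Wongkew (1993), the $O(h)$-neighborhood of the zero set of a nonzero polynomial of bounded degree has volume $O(hR^{n-1})$ inside a ball of radius $O(R)$. Boxes of one generation have disjoint interiors and volume $\asymp h^n$. So there are $O((R/h)^{n-1})=O(h^{-(n-1)/3})$ of them for each $s$. Summing this geometric series over generations with $h\ge c\sqrt\varepsilon$ proves (a).

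**(b)** Write $f_\beta=\varphi(z)$. The function $\varphi$ is even and $\varphi''\le-c$ on $[-n,n]$. Thus $f_\beta$ is maximal on the ridge $\mathcal X\cap\{z=0\}$, and $G\ge\varepsilon+cz^2/2$.

Every $x\in\mathcal X$ is within $|z|$ of the ridge: shrink $x$ toward the origin if $z>0$, and increase $x_1$ if $z<0$. A $(\tau/2)$-net of the ridge therefore satisfies (3) wherever $|z|$ is below a small constant. Another $O(1)$ points handle the rest of $\mathcal X$. Hence $\mathrm{OPT}=O(\tau^{-(n-1)})$.

Call a box *accepted* if $f(x_c)+\|D\nabla f(x_c)\|_1\le f^*+\varepsilon$. At termination, accepted products of dyadic intervals cover the ridge. Consider a box that meets the ridge, with half-widths $d_i$, largest half-width $d$, and $z=z_c$ at its center. Then $|z_c|\le w:=\sum_id_i$, and strong concavity gives

$$\varphi(z_c)+|\varphi'(z_c)|w\ge\varphi(0)+\tfrac c2z_c^2+c|z_c|(w-|z_c|)\ge f^*+\tfrac c2|z_c|d.$$

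So the box is accepted only if $|z_c|\le C\varepsilon/d$. For uniformly random $\beta$, this has probability $O(\varepsilon/d)$.

Measure the ridge by the area of its projection along a coordinate axis, which is the same for every axis. Its total area is at least $c$, and one box covers area at most $\mathrm{vol}/(2d)$. The dyadic boxes of a given shape tile $\mathcal X$. Accepted boxes of that shape therefore cover expected area $O(\varepsilon/d^2)$.

Call a shape *large* if $\mathrm{vol}/(2d)\ge\Lambda\varepsilon^{(n-1)/2}$, where $\Lambda\ge1$. With $u=2d/\sqrt\varepsilon$, a large shape has $u^{n-1}\ge\Lambda$ and $d/d_i\le u^{n-1}$ for all $i$. For each $d$ there are thus $O((1+\log u)^{n-1})$ large shapes. The expected area covered by large accepted boxes is at most

$$C\sum_{u\ge\Lambda^{1/(n-1)}}u^{-2}(1+\log u)^{n-1},$$

where $u$ runs over a geometric progression of ratio $2$. This tends to $0$ as $\Lambda\to\infty$.

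Fix a large constant $\Lambda$. By Markov's inequality, for at least half of the biases, large accepted boxes cover less than half of the ridge. Covering the remainder takes $\Omega(\varepsilon^{-(n-1)/2})$ boxes. ∎

### A.2 Proof of the Lower Bounds in Theorem 2

**Two families.** For $|\zeta|\le\frac12$, define a polynomial $Q_\zeta$ of degree at most $k$, a center $o(\zeta)$ and an exponent $m$.

- Type I, for all $n$ and $k$: $\ o(\zeta)=(\zeta,0,\dots,0)$, $\ m=1$, and $Q_\zeta=A\|x-o(\zeta)\|^2$.
- Type II, for $n\ge2$ and odd $k\ge5$: $\ o(\zeta)=(\zeta,\zeta^2,0,\dots,0)$, $\ m=k$, and
$$Q_\zeta=A\Big[(x_1-\zeta)^p+(J-x_1^{p-4})(x_2-x_1^2)^2+\sum_{i\ge3}x_i^2\Big],\qquad J\ge2.$$

On the unit ball, $J-x_1^{p-4}\ge1$ and $|x_2-\zeta^2|\le|x_2-x_1^2|+2|x_1-\zeta|$. For both types we can therefore fix $A$, independently of $J$, so that

$$Q_\zeta(x)\ge2^p\|x-o(\zeta)\|^p\quad\text{on }B(0,1).\tag{5}$$

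If $|\zeta-\zeta'|\le\rho\le1$ and $\|x-o(\zeta)\|\le\rho$, direct differentiation gives

$$\|\nabla^j(Q_{\zeta'}-Q_\zeta)(x)\|\le C|\zeta-\zeta'|\rho^{m-j},\qquad0\le j\le p,\tag{6}$$

with $C$ independent of $J$.

Let $\nu\le1/10$ be a small constant. For Type I, put $g_0=Q_0$. For Type II, put $g_0=Q_0+\nu\|x\|^p(1-\chi(x/2))$. In the latter case $Q_0\ge A(2x_1^{p-2}x_2-x_1^{p-4}x_2^2)$, and the right side has degree less than $p$. So $g_0>0$ outside a ball whose radius $R\ge2$ does not depend on $J$. Take $J=1+R^{p-4}$.

For both types, $g_0$ is now positive away from the origin, equals $Q_0$ on $B(0,1)$, and satisfies $\|\nabla^pg_0\|\le C\nu$.

**Hiding the center.** Start with $\zeta_0=0$ and $\rho_0=1$. Using independent uniform signs, define

$$\zeta_{i+1}=\zeta_i\pm\nu\rho_i^{p-m},\qquad\rho_{i+1}=\tfrac12\nu\rho_i^{p-m},\qquad o_i=o(\zeta_i),\qquad B_i=B(o_i,\rho_i).$$

The two possible balls $B_{i+1}$ are disjoint and lie in $B(o_i,\rho_i/4)$. Set

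$$g_{i+1}=g_i+\chi\big((x-o_i)/\rho_i\big)\,(Q_{\zeta_{i+1}}-Q_{\zeta_i}),\qquad g=g_N.$$

By induction, $g_i=Q_{\zeta_i}$ on $B_i$. By (6), the $p$th derivative of each increment has norm at most $C\nu$. It vanishes outside the shell $B_i\setminus B(o_i,\rho_i/2)$, because the polynomials have degree at most $k$. These shells are disjoint, so $\|\nabla^pg\|\le C\nu$ everywhere.

On $B_i\setminus B_{i+1}$, the function $g$ is a convex combination of $Q_{\zeta_i}$ and $Q_{\zeta_{i+1}}$. There $\|x-o_N\|\le2\|x-o_{i+1}\|$. Wherever $Q_{\zeta_i}$ has positive weight, also $\|x-o_N\|\le2\|x-o_i\|$. Thus (5) gives $g(x)\ge\|x-o_N\|^p$ throughout $B_0$.

Let $x^\circ$ be the center of $\mathcal X$, let $\lambda\le\frac12$, and put

$$f(x)=-\lambda^pg\big((x-x^\circ)/\lambda\big).$$

Its maximum is $0$, attained at $x^*=x^\circ+\lambda o_N$. Expanding at $x^*$ shows that $\|\nabla^jf\|\le C\nu+C_J\lambda$ on $\mathcal X$ for $1\le j\le p$. Choosing first $\nu$ and then $\lambda$ small gives $f\in\theta\mathcal F$, uniformly in $N$.

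We have $G(x)\ge\|x-x^*\|^p$ on $B(x^\circ,\lambda)$ and $G\ge c$ elsewhere. By (3), $x^*$ and $O(1)$ further points certify $f$.

**Counting queries.** By Lemma 3(a), every verifier must query within $C\tau$ of $x^*$. Take the largest $N$ with $\lambda\rho_N>C\tau$. Then $N=\Omega(\log\log(1/\varepsilon))$ for Type I and $N=\Omega(\log(1/\varepsilon))$ for Type II. In the coordinates of $g$, some query must lie in $B_N$.

After each query $x$, reveal signs in order until reaching an index $i$ with $x\notin B_i$, or until all are revealed. The revealed signs determine the answer, since $g=g_i$ outside $B_i$. Each new sign ends the revelation with probability at least $\frac12$, because the two candidate balls are disjoint. Each query thus reveals at most two new signs in conditional expectation.

All $N$ signs are eventually revealed, so the expected number of queries is at least $N/2$. Some choice of signs attains this bound. ∎

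### A.3 Proof of Lemma 3

**(a)** Let $d=\operatorname{dist}(x,S)>0$. For a small constant $c$, the function $h=f+cd^p\chi((\cdot-x)/d)$ belongs to $\mathcal F$ and agrees with $f$ near $S$. Hence $f(x)+cd^p\le f^*+\varepsilon$.

**(b)** Put $e=(x-s)/t$. With $r=\|y-s\|$, define

$$q(y)=T_s(y)+\frac{\langle e,y-s\rangle^p}{p!},\qquad z=(a/r)^\gamma+(r/b)^\gamma,\qquad\psi=(1-z)_+^{p+1},$$

and let $h=f+\psi\,(q-f)$. The function $\psi$ and its first $p$ derivatives vanish unless $a<r<b$. So $h$ has the same Taylor data as $f$ on $S$.

Where $z<1$, we have $z\le1-\psi$, and therefore

$$\|\nabla^j\psi\|\le C\gamma zr^{-j}\le C\gamma(1-\psi)r^{-j},\qquad1\le j\le p.$$

Also $\|\nabla^j(q-f)\|\le2r^{p-j}$ for $j\le k$, and $\|\nabla^pq\|=1$. The product rule gives, almost everywhere,

$$\|\nabla^ph\|\le\psi+(1-\psi)(\theta+C\gamma).$$

This is at most $1$ for small $\gamma$. The lower derivatives of $h-f$ are $O(b)$, so $h\in\mathcal F$ when $b_0$ is small. Thus $h(x)\le f^*+\varepsilon$. Finally,

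$$M_s(x)-h(x)=(1-\psi(x))\,(q-f)(x)\le Cz(x)\,t^p.\qquad∎$$

### A.4 Proof of Lemma 4

If $n=1$, then $m$ equals $P(s+t)$ or $P(s-t)$ on each of $O(1)$ intervals. Factor this polynomial over $\mathbb C$. For each root $z$, we have $|t-z|\asymp\max(t,|z|)$ unless $|z|/2\le t\le2|z|$. The claim follows. From now on, let $k\le3$.

**Power laws.** Let $\phi(t)\ge0$ belong to a semialgebraic family. We first show that its domain splits into $O(1)$ intervals, each of which is short or has $\phi\equiv0$ or $\phi(t)\asymp At^\alpha$, with $\alpha$ in a fixed finite set.

The graph of $\phi$ has empty interior. By (S1), it lies in the zero set of a nonzero polynomial in $(t,\phi)$ of bounded degree. Wherever $\phi>0$, two nonzero monomials of this polynomial must have comparable absolute values. By (S2), we may keep this pair fixed on each of $O(1)$ intervals. If the two monomials have the same degree in $\phi$, the interval is short. Otherwise their comparison is the required power law.

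Reflect coordinates so that $s\in[0,\frac12]^n$. Since $t\le\frac12$, we may replace $\mathcal X$ by the orthant $\mathbb R^n_+$. Let $\xi(t)$ be the lexicographically first minimizer defining $m(t)$. Apply the preceding fact to $m$ and to each coordinate $\xi_i$. Subdivide further so that, on each piece, one signed coordinate vector $e$ satisfies $\langle e,\xi(t)-s\rangle\ge t/\sqrt n$. It remains to show that pieces on which $m$ has exponent $\alpha>k$ are short.

**A limiting configuration.** Suppose not. After rescaling space and $P$, there is a sequence of examples whose pieces contain $[1/(2n),\Lambda]$, with $\Lambda\to\infty$ and $m(t)\asymp t^\alpha$. We may assume that $\alpha$, $e$ and the set of coordinates with $\xi_i\equiv0$ are the same in all examples.

Fix those coordinates at zero. In the others, introduce variables $y_i$ by

$$x_i=\xi_i(1)+\omega_iy_i,\qquad\omega_i=\min(1,\xi_i(1)).$$

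The orthant becomes $\{y_i\ge-\beta_i\}$, where $\beta_i=\xi_i(1)/\omega_i\ge1$.

Let $y^j$ correspond to $\xi(2^j)$, so that $y^0=0$. For fixed $j$, the power laws make $\xi_i(2^j)$ comparable to $\xi_i(1)$. Moreover $|\xi_i(2^j)-\xi_i(1)|\le2^j+1$. Hence $y^j$ stays bounded along the sequence, and $y^j_i+\beta_i$ stays bounded away from zero.

The affine function $\ell(y)=\langle e,x-s\rangle$ has bounded coefficients and satisfies

$$\ell(y^j)\ge2^j/\sqrt n,\qquad\ell(y)\le\|x-s\|\le1+\|y\|.$$

Pass to a subsequence along which $\ell$, every $y^j$ and every $\beta_i\in[1,\infty]$ converge, and denote limits by bars. All the $\bar y^j$ lie in the open convex set

$$\Omega=\{y:\ y_i>-\bar\beta_i\text{ for all }i,\ \ \bar\ell(y)>1/(2n)\}.$$

On any compact subset of $\Omega$, far enough along the sequence,

$$P(x(y))\ge m(\|x-s\|)\ge c\,\ell(y)^\alpha>0,\tag{7}$$

where $c$ does not depend on the compact subset.

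**Bounding $P$ on a subspace.** Choose a basis $\bar y^{j_1},\dots,\bar y^{j_d}$ of the span $E$ of all the $\bar y^j$. Put $q(w)=P\big(x(\sum_lw_ly^{j_l})\big)$. These polynomials are bounded at the vertices of the standard simplex in $\mathbb R^d$. By (7), they are eventually nonnegative on a fixed convex open neighborhood $V$ of that simplex.

Their coefficients are bounded. Otherwise a normalized subsequence would converge to a nonzero polynomial of degree at most three that is nonnegative on $V$ and vanishes at the vertices. On the line through two of its zeros in $V$, it has two double roots and so vanishes identically (compare Ahmadi and Zhang, 2022). Its zero set in $V$ is therefore convex and contains the simplex, which is impossible.

Thus $|q(w)|\le C'(1+\|w\|)^k$ along the sequence.

The function $\bar\ell$ is unbounded above on the polyhedron $E\cap\{y_i\ge-\bar\beta_i\}$. This polyhedron therefore has a recession direction $v$ with $\bar\ell(\lambda v)=\bar\ell(0)+\lambda$. Then $\lambda v\in\Omega$ for all $\lambda\ge0$.

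Let $w$ be the coordinate vector of $v$ in the chosen basis. For fixed $\lambda$, apply (7) to $q(\lambda w)$ and pass to the limit. This gives $c\lambda^\alpha\le C'(1+\lambda\|w\|)^k$ for every $\lambda$, contradicting $\alpha>k$. ∎

### A.5 Proof of Lemma 5

Let $\eta(\rho)$ be the homogeneity defect. By (S1), it is semialgebraic in $(Q,o,\rho)$, and the function

$$\omega(\Lambda)=\sup_{Q,o,t}\ \inf_{t<\rho<\Lambda t}\eta(\rho)$$

is semialgebraic as well. We show that $\omega(\Lambda)\to0$.

Fix $\delta\in(0,1)$. Cover $B(0,W)\times[0,W]$ by finitely many cubes of diameter $\delta$, and consider

$$E_\rho=\{(v,w):\ \|v\|\le W,\ \ o+\rho v\in\mathcal X,\ \ Q(o+\rho v)_+/\rho^p\le w\le W\}.$$

By (S2), the list of cubes met by $E_\rho$ changes at most $N(\delta)$ times as $\rho$ varies, uniformly in $(Q,o)$. For large $\Lambda$, every interval $(t,\Lambda t)$ therefore contains an interval $[\delta\rho,3\rho]$ on which the list is constant.

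Let $y$ be as in (H) and let $\lambda\in[\delta,3]$. The point $((y-o)/\rho,\ Q(y)_+/\rho^p)$ of $E_\rho$ is within $\delta$ of some $(v',w')\in E_{\lambda\rho}$. Then $y'=o+\lambda\rho v'$ satisfies (H) with error $3^p\delta$. For $\lambda<\delta$, the point obtained for $\lambda=\delta$ works with error $(W+1)\delta$. Hence $\eta(\rho)\le C\delta$, which proves $\omega(\Lambda)\to0$.

By (S3), $\omega(\Lambda)\le C\Lambda^{-\gamma_1}$. By (S2), split the scales into $O(1)$ pieces on which $\eta$ is monotone. At an interior point of a nondecreasing piece, $\eta(\rho)\le\omega(b/\rho)$. On a nonincreasing piece, $\eta(\rho)\le\omega(\rho/a)$. At the endpoints the claim holds because $\eta\le1$. ∎

### A.6 Proof of Lemma 6

Rescale so that $\rho=1$. We may assume that $\eta\le1$ and, after an arbitrarily small increase of $\eta$, that (H) and (C) hold for both pairs. The implicit constants below depend only on $n,k,K$. Every point and value to which we apply (H) or (C) is $O(1)$, so these applications are valid for large $W$.

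Put $H=Q'-Q$. Admissibility and (C) bound $H$ and all its derivatives at $x$. Hence $H$ and $\nabla H$ are $O(1)$ within distance $O(1)$ of $x$. Define

$$A=-H(o'),\qquad A'=H(o),\qquad\delta=\|o-o'\|.$$

Apply (H) to $x$ with $\lambda=0$, and then use (C). We obtain points $y,y'\in\mathcal X$ within $\eta$ of $o,o'$, respectively, with $|Q(y)|\le\eta$ and $|Q'(y')|\le\eta$. Thus $Q(y')=A+O(\eta)$ and $Q'(y)=A'+O(\eta)$. By (C),

$$A,\ A'\ \ge\ \delta^p/(2\,p!)-O(\eta).\tag{8}$$

Fix $t\in[\frac13,\frac23]$ and let $o_t=o+t(o'-o)$. By (C), the positive parts in (H) can be dropped at a cost of $O(\eta)$. Apply (H) for $(Q,o)$ to $y'$ with $\lambda=t$. This gives $z=o_t+O(\eta)$ with $Q(z)\le t^pA+O(\eta)$, and so

$$Q'(z)\le t^pA+H(o_t)+O(\eta).$$

Next apply (H) for $(Q',o')$ to $z$ with $\lambda=1/(1-t)$. This gives $z'=o+O(\eta)$ with

$$(1-t)^pQ'(z')\le t^pA+H(o_t)+O(\eta).$$

On the other hand, (C) gives $Q'(z')=Q(z')+H(z')\ge A'-O(\eta)$. Therefore $H(o_t)\ge(1-t)^pA'-t^pA-O(\eta)$.

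Exchanging the two pairs gives the reverse inequality. Consequently,

$$H(o_t)+t^pA-(1-t)^pA'=O(\eta)\qquad\text{for }t\in[\tfrac13,\tfrac23].$$

The left side is a polynomial in $t$ of degree at most $p$, so each of its coefficients is $O(\eta)$. Since $\deg H<p$ and $p$ is odd, the coefficient of $t^p$ is $A+A'$. By (8), $\delta^p=O(\eta)$. ∎

### A.7 Proof of Proposition 7

**Correctness and separation.** Since $U\ge f$, the returned value lies in $[f^*,f^*+\varepsilon]$. A probe $x$ has $U(x)\ge f^*$ and $U(x)>f(x)+\varepsilon$. By (1),

$$\varepsilon\le G(x)\le2(U(x)-f(x))\le4\rho(x)^p/p!\le\rho(x)^p.\tag{9}$$

Any two probes with $\rho\ge t$ are at distance at least $t$. All probes have $\rho\ge\tau$, so the algorithm terminates. Each round makes $O(1)$ queries, and it suffices to count probes.

Let $f\in\theta\mathcal F$ and let $S$ be a smallest certifying set. By (9) and Lemma 3(a), we can fix a constant $K\ge2$ such that $K^p\ge2\,p!/(1-\theta)$ and every probe satisfies $\operatorname{dist}(x,S)\le(K-1)\rho(x)$.

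**Reduction to empty annuli.** We use a standard decomposition by nets (see Har-Peled and Mendel, 2006). For a probe $x$, write $\rho=\rho(x)$ and let $\Sigma=S\cap B(x,(K+1)\rho)$.

Suppose first that $\delta=\operatorname{diam}\Sigma\ge\rho$. Order $S$ by farthest-point insertion, and let $r_i$ be the distance from $s_i$ to its predecessors, with $r_1=\infty$. Every point of $S$ is within $\delta/3$ of a point with $r_i>\delta/3$. Apply this to two points realizing the diameter of $\Sigma$. The later of the two resulting points has $\delta/3<r_i\le2\delta$, and we charge $x$ to it.

Probes charged to $s_i$ have $\rho\asymp r_i$ and lie within $O(r_i)$ of $s_i$. By separation there are $O(1)$ of them. This case therefore contributes $O(|S|)$ probes.

Otherwise $\Sigma\subset B(x,K\rho)$ and

$$\operatorname{diam}\Sigma<\rho<\operatorname{dist}(\Sigma,S\setminus\Sigma).$$

Subsets of $S$ whose diameter is smaller than their distance to the rest of $S$ are pairwise nested or disjoint. So fewer than $2|S|$ sets $\Sigma$ occur. For each, fix $s\in\Sigma$ and put

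$$a=\max(\tau,\operatorname{diam}\Sigma),\qquad b=\min(b_0,\operatorname{dist}(\Sigma,S\setminus\Sigma)).$$

Only $O(1)$ probes have $\rho\ge b_0$. It remains to count, for each such $(s,a,b)$ with $a<b$, the probes satisfying

$$\|x-s\|\le K\rho(x),\qquad a\le\rho(x)\le b.$$

Call these probes *attached*. By separation, each short interval of scales carries $O(1)$ attached probes. This proves the ratio $O(\log(1/\varepsilon))$ for every $k$.

For the sharper bounds, shrink $[a,b]$ by a large constant factor at both ends, which discards $O(1)$ probes. By Lemma 3(b) and (2), every $y\in\mathcal X$ with $t=\|y-s\|\in[a,b]$ then satisfies

$$P_s(y)\ge\frac{1+\theta}{2\,p!}t^p,\qquad G(y)\ge\frac{1-\theta}{1+\theta}P_s(y)\ge\frac{1-\theta}{2\,p!}t^p.\tag{10}$$

Both (10) and Lemma 3(b) remain valid on subintervals of $[a,b]$.

**The case $k\le3$ or $n=1$.** Apply Lemma 4 to $P_s$. It suffices to treat one piece that is not short, whose endpoints we again call $a,b$. Since $\alpha\le k$, (10) gives $G(y)\ge cb\|y-s\|^k$ for $a<\|y-s\|<b$.

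At the cost of $O(1)$ further probes, consider only attached probes with $\rho\in[8a,c'b]$, where $c'$ is a small constant. List them chronologically, with scales $\rho_i$ and distances $t_i\le K\rho_i<b$ from $s$. By (9),

$$t_i\le a+C\rho_i(\rho_i/b)^{1/k}.$$

We also have $\rho_{i+1}\le t_i+t_{i+1}$. For small $c'$, these inequalities give

$$\rho_{i+1}/b\le2C(\rho_i/b)^{1+1/k}\le(\rho_i/b)^{1+1/(2k)}.$$

Since $\tau\le\rho_i/b\le c'$, the list has length $O(\log\log(1/\varepsilon))$.

**The case of even $k\ge4$ and $n\ge2$.** Apply Lemma 5 to $(P_s,s)$ and treat one piece, with endpoints $a,b$. Define the *depth* of a scale $\rho$ as $\Delta=\log_2\min(\rho/a,b/\rho)$.

By (2) and (10), $P_s(y)\ge\|y-s\|^p/(2\,p!)-a^p$ on $\mathcal X\cap B(s,b)$. Replace $\gamma$ by $\min(\gamma,\gamma_1)$. The defect of $(P_s,s)$ at a scale of depth $\Delta$ is then at most $C2^{-\gamma\Delta}$. Put $\gamma'=\gamma/(8p)$.

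*Claim.* An attached probe $x$ whose scale has depth $\Delta$ above a large constant satisfies $\sigma(x)>\gamma'\Delta/2$.

Write $\rho=\rho(x)$, and let $\sigma$ be the power of two in $(\gamma'\Delta/2,\gamma'\Delta]$. It lies in the range allowed in Step 3, because $\Delta\le\log_2(1/\varepsilon)$. Suppose that $\sigma(x)<\sigma$. Then an earlier probe $x'$ blocks $\sigma$. Its scale $\rho'$ has depth at least $\Delta/2$, and its radius $r=4^{-\sigma}\rho'$ satisfies

$$8^{-\sigma}\rho\le r\le2^{-\sigma}\rho.$$

We have $\|x'-s\|\le3K2^\sigma\rho<b$. Either $\|x'-s\|\le a\le\rho'$, or (9) and (10) apply to $x'$. In both cases $\|x'-s\|\le K\rho'$. By (2), (9) and Taylor's theorem, $(P_s,s)$ is then admissible for $(x',\rho')$.

The pair $(Q,o)$ chosen at $x'$ therefore has defect at most $C2^{-\gamma\Delta/2}+\varepsilon$, where $\varepsilon\le2^{-\Delta}$. For large $\Delta$, Lemma 6 yields

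$$\|o-s\|\le C2^{-\gamma\Delta/(2p)}\rho'\le r.$$

Since $o$ was queried before $x$, the distance $t=\|x-s\|$ satisfies $\rho-r\le t\le K\rho$. In particular, $t\asymp\rho$ and $t\ge2r$. The point $y_0=s+r(x-s)/t$ lies in $\mathcal X\cap B(o,2r)$. Hence some point $y$ within $\kappa r$ of $y_0$ was also queried before $x$.

We compare $M_y(x)$ with $M_s(x)$. When the base point $w$ moves along a segment with unit velocity $v$, the derivative of the Taylor sum telescopes. Almost everywhere on the segment,

$$\partial_vM_w(x)\le\frac{\|x-w\|^k}{k!}\Big(\theta-\frac{\langle v,x-w\rangle}{\|x-w\|}\Big).$$

Integrating from $s$ to $y_0$ and then to $y$ gives

$$M_y(x)\le M_s(x)-\frac{(1-\theta)r(t/2)^k}{k!}+\frac{2\kappa rt^k}{k!}\le M_s(x)-c\,8^{-\sigma}\rho^p.$$

Now use Lemma 3(b) and $\varepsilon\le a^p\le2^{-\Delta}\rho^p$. Since $3\sigma<\gamma\Delta/2$, for large $\Delta$ we obtain

$$U(x)\le f^*+\big(C2^{-\gamma\Delta}-c\,8^{-\sigma}\big)\rho^p<f^*.$$

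This contradicts $U(x)\ge f^*$ and proves the claim.

Only $O(1)$ attached probes have bounded depth. Among the others, consider those with a given value $\sigma(x)=\sigma$. By the claim, their values of $\log_2\rho$ lie in two intervals of length $2\sigma/\gamma'$. Any two attached probes satisfy the distance condition for blocking, so these values are more than $\sigma$ apart. There are therefore $O(1)$ such probes for each of the $O(\log\log(1/\varepsilon))$ values of $\sigma$.

Summing over the $O(1)$ pieces and the fewer than $2|S|$ annuli completes the proof. ∎
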